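# Exact error exponents for split sample mean empirical likelihood, and the number of subsets it needs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Split sample mean empirical likelihood (SSMEL) replaces $n$ estimating functions by their means over $K$ subsets. We study how far the efficiency of its estimator extends beyond convergence in distribution, for smooth overidentified models of fixed dimension with exponential moments. We find the exact exponent of the probability of an error of $t$ standard errors, for $\log K\ll t^2\ll\min(K^2,n/K)$. The exponent is the same for all such models, and it leaves the Gaussian value $t^2/2$ at an explicit point of order $K^{1/4}$. Within this range, the efficient error bound at confidence $1-\delta$ holds if and only if $K\ge(c_*+o(1))\log^2(1/\delta)$, where $c_*=32/(349+85\sqrt{17})$. A two-step moment estimator built from the same means needs only $K\gg\log(1/\delta)$. In the Gaussian linear model the formula also covers full-sample empirical likelihood, for which an error of fixed size has probability $\exp\{-\Theta(n^{2/3})\}$. We also find the sharp logarithmic number of subsets for the efficient mean squared error, when the estimator returns a fixed default value if no parameter is feasible.

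## 1. Introduction

Empirical likelihood (Owen, 1988; Qin and Lawless, 1994) combines estimating equations efficiently without an estimated weight matrix. It assigns a weight to every observation, which is expensive for massive data. Several proposals therefore split the sample. Jaeger and Lazar (2020) multiply the likelihoods of the subsets, and Ma, Wang and Zhou (2022) apply empirical likelihood to subset estimators. Liu, Chen and Yang (2023) apply it to the $K$ subset means of the estimating function, and call the method split sample mean empirical likelihood (SSMEL).

Liu, Chen and Yang state that the SSMEL estimator has the efficient normal limit. Their Corollary 1 states that its mean squared error is at most $\operatorname{tr}(\Sigma)/n+o(1/n)$, where $\Sigma$ is the efficient covariance. Neither statement restricts $K$. Wang and Xiong (2025) study the same estimator under the name grouped empirical likelihood, and obtain the normal limit whenever $K\to\infty$. These results suggest that any slowly growing $K$ makes the compression free.

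A finer criterion asks whether the error has the efficient Gaussian size with probability $1-\delta$ as $\delta\to0$. This criterion is standard in mean estimation, where methods based on subset means use of order $\log(1/\delta)$ subsets (Catoni, 2012; Devroye et al., 2016). One might expect empirical likelihood to do well by it. Its tests are optimal in a large deviation sense (Kitamura, 2001). Under regularity conditions, Otsu (2011a, b) obtained exponential error bounds and moderate deviation rates for generalized empirical likelihood estimators.

We show that the expectation fails, and we locate the point of failure. Our results concern correctly specified, smooth, overidentified models of fixed dimension with exponential moments.

First, we find the exact error exponent of the SSMEL estimator in the range given in the abstract. In that range, efficiency at confidence $1-\delta$ requires $c_*\log^2(1/\delta)$ subsets, even for bounded estimating functions. The loss comes from the empirical likelihood weights, since a quadratic criterion applied to the same means avoids it.

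Second, in the Gaussian linear model the formula holds for every subset size, including one. Hence the ordinary empirical likelihood estimator is not exponentially consistent in that model. No condition of finite exponential moments on the estimating function can therefore be enough for an exponential error bound.

Finally, with $s$ overidentifying restrictions and a fixed default value, the mean squared error bound has its threshold at $\log_2n+(s-1)\log_2\log n$ subsets.

The first two results arise because a single subset can receive a very large weight. Degeneracy of this kind is known under misspecification (Schennach, 2007; Ghosh and Chaudhuri, 2019). Here it occurs as a rare event under the true model, and we compute its cost. The third result rests on the empty set problem of Grendár and Judge (2009) and on the formula of Wendel (1962). Tsao (2004) used such convex hull probabilities to bound the coverage of empirical likelihood regions. To our knowledge, the exponent and the two thresholds are new.

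Section 2 defines the estimators, Section 3 states the results, and Section 4 treats the full sample. Section 5 concludes, and the Appendix contains the proofs.

## 2. Methodology

Let $x_1,\dots,x_n$ be independent copies of $X$. The parameter $\theta_0\in\Theta\subset\mathbb R^p$ satisfies $\mathbb Eg(X,\theta_0)=0$, where $g$ takes values in $\mathbb R^r$. Put
$$
s=r-p,\qquad \Omega=\mathbb E\,g(X,\theta_0)g(X,\theta_0)^T,\qquad G=\mathbb E\,\partial_\theta g(X,\theta_0),\qquad \Sigma=(G^T\Omega^{-1}G)^{-1}.
$$
We write $\|\cdot\|$ for the Euclidean and operator norms.

### 2.1. Empirical likelihood

For $a_1,\dots,a_K\in\mathbb R^r$, the negative empirical log-likelihood ratio is
$$
\ell(a_1,\dots,a_K)=\inf\Big\{-\sum_k\log w_k:\ w_k>0,\ \sum_kw_k=K,\ \sum_kw_ka_k=0\Big\},
$$
with $\inf\emptyset=\infty$. Let $\Psi(w)=\sum_k(w_k-1-\log w_k)$. On each ray, $\Psi$ is smallest where $\sum_kw_k=K$. Therefore
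$$
\ell(a_1,\dots,a_K)=\inf\Big\{\Psi(w):\ w_k>0,\ \sum_kw_ka_k=0\Big\},\tag{1}
$$
and a minimizer in (1) satisfies $\sum_kw_k=K$. The full-sample estimator $\hat\theta_{EL}$ minimizes $\ell(g(x_1,\theta),\dots,g(x_n,\theta))$.

### 2.2. Split sample mean empirical likelihood

Let $n=mK$. Divide the sample, independently of its values, into $K$ subsets of size $m$. Let $\bar g^{(k)}(\theta)$ be the mean of $g(x_i,\theta)$ over the $k$th subset. The SSMEL estimator $\hat\theta_S$ is any measurable minimizer over $\Theta$ of
$$
\ell_S(\theta)=\ell\big(\bar g^{(1)}(\theta),\dots,\bar g^{(K)}(\theta)\big).
$$
The choice $K=n$ gives $\hat\theta_{EL}$.

Let $E_0$ be the event that $\ell_S\equiv\infty$. Unless we say otherwise, $\hat\theta_S$ may be defined in any way on $E_0$. The standardized error is
$$
T=\sqrt n\,\big\|\Sigma^{-1/2}(\hat\theta_S-\theta_0)\big\|.
$$

## 3. Asymptotic properties

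The model and the law of $X$ are fixed, while $K$, $m$, $t$ and $\delta$ depend on $n$.

**Assumption 1.** The set $\Theta$ is compact, and its interior point $\theta_0$ is the only zero of $\mathbb Eg(X,\theta)$. The matrix $\Omega$ is nonsingular, $G$ has rank $p$, and $s\ge1$.

**Assumption 2.** There are a ball $\mathcal N$ centred at $\theta_0$ and a function $M$, with $\mathbb Ee^{cM(X)}<\infty$ for some $c>0$, such that the following holds for every $x$. The map $g(x,\cdot)$ is continuous and bounded in norm by $M(x)$ on $\Theta$. On $\mathcal N$ it has an $M(x)$-Lipschitz derivative, and $\|\partial_\theta g(x,\theta_0)\|\le M(x)$.

We also consider the *Gaussian linear model*
$$
g(x,\theta)=G\theta-x,\qquad X\sim N(G\theta_0,\Omega),\qquad\Theta=\mathbb R^p,
$$
with $\Omega$ nonsingular, $G$ of rank $p$, and $s\ge1$.

**Remark 1.** These conditions are stronger than the moment and smoothness conditions of Liu, Chen and Yang (2023). The lower bounds below therefore apply within their setting.

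For $v\ge1$, let $h(v)=\sqrt v+\sqrt{v-1}$, and define
$$
I_K(t)=\min\left\{\frac{t^2}2,\ \ \inf_{v\ge1}\Big[\frac{t^2}{2v}+\sqrt K\,h(v)\Big]\right\}.\tag{2}
$$

**Theorem 1.** *Let $K\to\infty$, $\log K=o(t^2)$ and $t=o(K)$. Suppose that either*

*(a) Assumptions 1–2 hold and $t^2=o(m)$, or*

*(b) the model is Gaussian linear and $m\ge1$ is arbitrary.*

*Then, however $\hat\theta_S$ is defined on $E_0$,*
$$
\mathbb P(T>t)=\exp\{-(1+o(1))\,I_K(t)\}.
$$

We have $I_K(t)=t^2/2$ exactly when $t^2/2\le\gamma_*\sqrt K$, where
$$
\gamma_*=\min_{v>1}\frac{v\,h(v)}{v-1}=\frac{9+\sqrt{17}}8\sqrt{4+\sqrt{17}}\approx4.675.\tag{3}
$$
Indeed, $h'/h=1/(2\sqrt{v(v-1)})$, so the minimum in (3) is attained where $v(v-1)=4$. When $t^2/\sqrt K\to\infty$, the minimizing $v$ in (2) tends to infinity and $h(v)\sim2\sqrt v$. This gives
$$
I_K(t)\sim3\,(t^2K/2)^{1/3}.\tag{4}
$$

The $(1-\delta)$-quantile of $\|N(0,I_p)\|$ is asymptotic to $\sqrt{2\log(1/\delta)}$ as $\delta\to0$. We compare it with the $(1-\delta)$-quantile $q_\delta$ of $T$. Put
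$$
A(\gamma)=\max\Big\{1,\ \sup_{v\ge1}v\big(1-h(v)/\gamma\big)\Big\}.
$$
This function is continuous and equals one exactly when $\gamma\le\gamma_*$. It satisfies $A(\gamma)\sim\gamma^2/27$ as $\gamma\to\infty$.

**Corollary 1.** *Let Assumptions 1–2 hold, let $K\to\infty$, and put $x=\log(1/\delta)$. Suppose that $\log K=o(x)$ and $x=o(\min\{K,m,n^{1/3}\})$. Then*
$$
q_\delta^2\sim2x\,A\big(x/\sqrt K\big).
$$
*In particular, $q_\delta^2\sim2\log(1/\delta)$ if and only if*
$$
\liminf_{n\to\infty}\frac K{\log^2(1/\delta)}\ \ge\ c_*=\gamma_*^{-2}=\frac{32}{349+85\sqrt{17}}.
$$

**Remark 2.** The proof identifies the event behind the second term of (2). The overall mean drifts in an overidentifying direction, while one subset mean lies far out in the opposite direction. Positivity of that subset's weight caps the Lagrange multiplier. The rest of the drift is cancelled by giving that subset a weight $w_k$ close to $\sqrt{K(v-1)}$. This configuration costs $\sqrt K\,h(v)$ in the exponent, and it multiplies the effective variance of the estimator by $v$.

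The subset means contain enough information to avoid this loss. Let $\bar g=K^{-1}\sum_k\bar g^{(k)}$, let $\tilde\theta$ minimize $\|\bar g(\theta)\|$, and put
$$
\hat\Omega=\frac mK\sum_k\bar g^{(k)}(\tilde\theta)\bar g^{(k)}(\tilde\theta)^T.
$$
Let $\hat\theta_G$ minimize $\bar g(\theta)^T\hat\Omega^{-1}\bar g(\theta)$, with any value if $\hat\Omega$ is singular. This is the two-step estimator of Hansen (1982) applied to the subset means.

**Proposition 1.** *Under Assumptions 1–2, if $K\to\infty$, $\log K=o(t^2)$ and $t^2=o(\min\{K,m\})$, then*
$$
\mathbb P\big(\sqrt n\,\|\Sigma^{-1/2}(\hat\theta_G-\theta_0)\|>t\big)\le\exp\{-(1+o(1))\,t^2/2\}.
$$

We turn to the mean squared error. Let
$$
\pi_{K,s}=2^{1-K}\sum_{j=0}^{s-1}\binom{K-1}j.
$$

**Theorem 2.** *Let Assumptions 1–2 hold and $s<K\le\sqrt n$. Then*
$$
\mathbb P(E_0)=(1+o(1))\,\pi_{K,s}+o(1/n).\tag{5}
$$
*If also $K\to\infty$, then*
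$$
n\,\mathbb E\big[\|\hat\theta_S-\theta_0\|^2\,\mathbf 1_{E_0^c}\big]\longrightarrow\operatorname{tr}(\Sigma).\tag{6}
$$

**Corollary 2.** *Let Assumptions 1–2 hold and $s<K\le\sqrt n$. Suppose that $\hat\theta_S$ equals a fixed point $\theta_*\ne\theta_0$ on $E_0$. Then $\mathbb E\|\hat\theta_S-\theta_0\|^2\le\operatorname{tr}(\Sigma)/n+o(1/n)$ if and only if*
$$
K-\log_2n-(s-1)\log_2\log n\longrightarrow\infty.
$$

**Remark 3.** On $E_0$ every point minimizes $\ell_S$. Thus Corollary 1 of Liu, Chen and Yang (2023) needs a lower bound on $K$ or a further rule on $E_0$. No such rule affects Theorem 1.

For an example, take $K\asymp(\log n)^{3/2}$ and $\delta=1/n$. The SSMEL estimator then has the efficient mean squared error, and $\hat\theta_G$ satisfies the efficient error bound at confidence $1-\delta$. Nevertheless $q_\delta^2/(2\log n)\to\infty$.

## 4. An example with the full sample

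Take $K=n$ and $t=\varepsilon\sqrt n$ in Theorem 1(b), and apply (4).

**Corollary 3.** *In the Gaussian linear model, for every fixed $\varepsilon>0$,*
$$
\lim_{n\to\infty}n^{-2/3}\log\mathbb P\big(\|\Sigma^{-1/2}(\hat\theta_{EL}-\theta_0)\|>\varepsilon\big)=-3\,(\varepsilon^2/2)^{1/3}.
$$

The simplest case is $X\sim N((\theta_0,0)^T,I_2)$. The sample mean of the first coordinate has error probability $\exp\{-(1+o(1))n\varepsilon^2/2\}$. Now give empirical likelihood the correct additional information that the second coordinate has mean zero. The limit distribution is unchanged, but the exponential rate is lost. By (3), the Gaussian exponent $t^2/2$ already fails beyond $\sqrt{2\gamma_*}\,n^{1/4}$ standard errors.

## 5. Conclusion

In the models and ranges considered, three forms of efficiency make different demands on the SSMEL. The normal limit holds once $K\to\infty$. The mean squared error bound with a fixed default needs about $\log_2n$ subsets. The efficient error bound at confidence $1-\delta$ needs $c_*\log^2(1/\delta)$ subsets.

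Since $c_*\approx0.046$, these results do not argue against the usual choice $K\approx100$ at conventional confidence levels. They limit the guarantees that the method can have. We have not treated growing dimension, heavy-tailed estimating functions, or non-Gaussian data with $t^2$ of order $m$ or larger.

## Appendix A. Proofs

The letters $c,C$ denote positive constants that do not depend on $n$. On the events considered below, all $O(\cdot)$ and $o(\cdot)$ bounds are uniform in the sample and in $k$.

The columns of $\Omega^{-1/2}G\Sigma^{1/2}$ are orthonormal. So there is a matrix $\Gamma$ with $\Gamma\Omega\Gamma^T=I_r$ and $\Gamma G\Sigma^{1/2}=-(I_p,0)^T$. Put $u=\sqrt m\,\Sigma^{-1/2}(\theta-\theta_0)$ and write
$$
Y_k(u)=\sqrt m\,\Gamma\bar g^{(k)}(\theta)=Y_k-(u,0)+R_k(u),\qquad Y_k=Y_k(0)=(Z_k,H_k)\in\mathbb R^p\times\mathbb R^s.
$$
The $Y_k$ are i.i.d. with mean zero and identity covariance. Also $R_k(0)=0$ and $\partial R_k(u)=\Gamma\{\partial_\theta\bar g^{(k)}(\theta)-G\}\Sigma^{1/2}$. In the Gaussian linear model, $R_k\equiv0$.

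Let $\hat u$ correspond to $\hat\theta_S$, so that $T=\sqrt K\|\hat u\|$. Define
$$
S=(S_Z,S_H)=\sum_kY_k,\qquad U=\frac12\Big(\frac{\|S\|^2}K+\max_k\|Y_k\|^2\Big).
$$

In Lemmas 1 and 3 we assume (a) or (b) of Theorem 1, that $K\to\infty$, and that $J$ is a sequence with
$$
\log K=o(J),\qquad J=o(K),\qquad J\le t^2/2.\tag{A.1}
$$
Put $L=(K/J)^{1/10}\to\infty$ and $\mathcal I=\{k:\|Y_k\|\le L\}$. An event is *negligible* if, for every fixed $a$, its probability is eventually below $e^{-aJ}$.

**Lemma 1.**

*(i) For fixed $a>0$, $\mathbb P(U\ge aJ)\le e^{-aJ+o(J)}$.*

*(ii) Outside a negligible event, $U\le2J$ implies*
$$
\Big\|\sum_{k\in\mathcal I}Y_kY_k^T-KI_r\Big\|\le\frac KL,\qquad\sum_{k\notin\mathcal I}\|Y_k\|^2\le\frac K{L^2}.\tag{A.2}
$$

*(iii) Let $y,z\in\mathbb R^r$ be deterministic, with $\|y\|+\|z\|=O(\sqrt J)$. There is an event of probability at least $\exp\{-(\|y\|^2+\|z\|^2)/2-o(J)\}$ on which*
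$$
\|Y_1-y\|\le2\sqrt r,\qquad S/\sqrt K=z+o(\sqrt J),\qquad\{2,\dots,K\}\subset\mathcal I.
$$

*Proof.* Let $\Lambda(\beta)=\log\mathbb Ee^{\beta^TY_1}$. In case (b), $\Lambda(\beta)=\|\beta\|^2/2$. In case (a), $\Lambda(\beta)=m\Lambda_0(\beta/\sqrt m)$ for a fixed function $\Lambda_0$ that is smooth near zero, and $J=o(m)$. In both cases, uniformly for $\|\beta\|=O(\sqrt J)$,
$$
\Lambda(\beta)=(1+o(1))\|\beta\|^2/2,\qquad\nabla\Lambda(\beta)=\beta+o(\|\beta\|),\qquad\nabla^2\Lambda(\beta)=I_r+o(1).\tag{A.3}
$$
Chernoff's inequality gives $\mathbb P(\|Y_1\|>a)\le Ce^{-ca}$ for all $a\ge0$. It also gives $\mathbb P(\|Y_1\|>a)\le Ce^{-ca^2}$ for $a\le2\sqrt J$.

(i) The log moment generating function of $(S/\sqrt K,Y_k)$ at $\beta=(\beta_1,\beta_2)$ is
$$
\Lambda(\beta_2+\beta_1/\sqrt K)+(K-1)\Lambda(\beta_1/\sqrt K).
$$
This equals $\|\beta\|^2/2+o(J)$ when $\|\beta\|=O(\sqrt J)$. Fix $\varepsilon\in(0,1)$. Choose finitely many unit vectors such that every $\omega\in\mathbb R^{2r}$ has inner product at least $(1-\varepsilon)\|\omega\|$ with one of them. Chernoff's inequality and a union bound give
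$$
\mathbb P(U\ge aJ)\le C_\varepsilon K\exp\{-(1-\varepsilon)^2aJ+o(J)\}.
$$
Now use $\log K=o(J)$ and let $\varepsilon\to0$.

(ii) We have $\mathbb E\,Y_1Y_1^T\mathbf 1\{\|Y_1\|\le L\}=I_r+O(e^{-cL})$. By Hoeffding's inequality, the first bound in (A.2) fails with probability at most $Ce^{-cK/L^6}=Ce^{-cJL^4}$.

If $U\le2J$, then every $\|Y_k\|\le2\sqrt J$. For a small fixed $c'>0$, the tail bound above gives
$$
\mathbb E\exp\big[c'\|Y_1\|^2\mathbf 1\{L<\|Y_1\|\le2\sqrt J\}\big]\le1+Ce^{-c'L^2}.
$$
So the probability that $U\le2J$ and the second bound fails is at most $\exp\{-c'K/L^2+CKe^{-c'L^2}\}$. This is negligible, because $K/L^2=JL^8$.

(iii) By (A.3) and the inverse function theorem, there is $\beta=y+o(\sqrt J)$ with $\nabla\Lambda(\beta)=y$. Under the law tilted by $e^{\beta^TY_1}$, the vector $Y_1$ has mean $y$ and covariance $I_r+o(1)$. It therefore lies within $2\sqrt r$ of $y$ with tilted probability at least $1/2$. Undoing the tilt gives
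$$
\mathbb P(\|Y_1-y\|\le2\sqrt r)\ge\tfrac12\exp\{\Lambda(\beta)-\beta^Ty-2\sqrt r\|\beta\|\}=e^{-\|y\|^2/2-o(J)}.
$$

The vectors $Y_2,\dots,Y_K$ are independent of $Y_1$. Since $K=JL^{10}$, they all have norm at most $L$ with probability at least $\exp(-CKe^{-cL})=e^{-o(J)}$. Conditionally on this event they are i.i.d., with mean $O(e^{-cL})=o(\sqrt{J/K})$ and covariance $I_r+o(1)$.

Tilt each of them with parameter $\beta'=z/\sqrt K$. As $L\|\beta'\|\to0$, the log moment generating function at $\beta'$ is $\|\beta'\|^2/2+o(J/K)$. The tilted mean is $\beta'+o(\sqrt{J/K})$, and the tilted covariance is $I_r+o(1)$. Chebyshev's inequality and the same change of measure show that $K^{-1/2}\sum_{k\ge2}Y_k=z+o(\sqrt J)$ with conditional probability at least $e^{-\|z\|^2/2-o(J)}$. Finally, $Y_1/\sqrt K=o(\sqrt J)$ on the event constructed. ∎

**Lemma 2.** *Under Assumptions 1–2 there is an open ball $\mathcal N_0\subset\Theta\cap\mathcal N$, centred at $\theta_0$, with the following property. For every sufficiently small fixed $\varepsilon_0>0$ there is an event $\mathcal G$, with $\mathbb P(\mathcal G^c)\le CKe^{-cm}$, on which:*

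*(i) $\max_k\sup_{\Theta}\|\bar g^{(k)}(\theta)-\mathbb Eg(X,\theta)\|\le\varepsilon_0$;*

*(ii) $\|\partial R_k(u)\|\le\min\{1/2,\ \|\partial R_k(0)\|+C\|u\|/\sqrt m\}$ for all $k$ and all $\theta\in\mathcal N_0$;*

*(iii) if $\ell_S(\theta)<\infty$, then $\theta\in\mathcal N_0$ and $\|u\|\le2\max_k\|Y_k\|$.*

*Moreover, $\mathbb P(\|\partial R_k(0)\|>a)\le Ce^{-cma^2}$ for $0<a\le1$.*

*Proof.* The last claim is Bernstein's inequality.

By continuity, dominated convergence and compactness, $\Theta$ is covered by finitely many balls on each of which the oscillation of $g(X,\cdot)$ has mean below $\varepsilon_0/4$. Apply Chernoff's inequality in each subset to these oscillations and to $g$ at the centres. This gives (i).

With the same bound on the failure probability, every subset mean of $M$ is at most $2\mathbb EM(X)$ and every $\|\partial R_k(0)\|\le1/4$. This gives (ii) when $\mathcal N_0$ is small.

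If $\ell_S(\theta)<\infty$, a convex combination of the $\bar g^{(k)}(\theta)$ vanishes, so $\|\mathbb Eg(X,\theta)\|\le\varepsilon_0$. For small $\varepsilon_0$ this forces $\theta\in\mathcal N_0$. The same convex combination and (ii) then give $\|u\|\le\max_k\|Y_k\|+\|u\|/2$. ∎

In case (a), put $\eta=(J/t^2)^{1/2}(t^2/m)^{1/4}$. Then $\eta\to0$ and $m\eta^2/J\to\infty$. Let $\mathcal R$ be the event on which $U\le2J$, (A.2) and $\mathcal G$ hold, and
$$
\max_k\sup_{\|u\|\le4\sqrt J}\|\partial R_k(u)\|\le\eta.
$$
In case (b), put $\eta=0$ and let $\mathcal R$ be the event on which $U\le2J$ and (A.2) hold. By Lemmas 1 and 2,
$$
\{U\le2J\}\setminus\mathcal R\ \text{ is negligible.}\tag{A.4}
$$

The next lemma describes the estimator on $\mathcal R$. It allows some of the weights to be very large.

**Lemma 3.** *Suppose also that $J^3\le Ct^2K$. For large $n$, the event $\mathcal R$ is disjoint from $E_0$. On $\mathcal R$, for every minimizer $\hat u$ there are $\mu\in\mathbb R^s$, a set $B$ of indices disjoint from $\mathcal I$, and numbers $d_k>0$ for $k\in B$, such that*
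$$
K(\hat u,\mu)=S+\sum_{k\in B}d_kY_k+o(\|S\|),\tag{A.5}
$$
$$
\mu^TH_k\ge-1-o(1)\ \text{ for all }k,\qquad\mu^TH_k=-1+o(1)\ \text{ for }k\in B,\tag{A.6}
$$
$$
\|\mu\|\le C\|S\|/K,\qquad\sum_{k\in B}d_k\le CJ.\tag{A.7}
$$

*Proof.* Put $Q=\|S\|^2/K$. On $\mathcal R$ we have
$$
Q\le4J,\qquad\max_k\|Y_k\|\le2\sqrt J,\qquad\sum_k\|Y_k\|^2\le CK,\qquad L\|S\|/K\le2L^{-4}.
$$
The extra hypothesis gives $\eta J/\sqrt K\le C\eta t/\sqrt J\to0$.

*Step 1: the weights.* Let $\beta=(\sum_{\mathcal I}Y_kY_k^T)^{-1}S$. Take weights $1-\beta^TY_k$ on $\mathcal I$ and $1$ elsewhere. They are all $1+o(1)$, and they are feasible in (1) at $u=0$. Thus $\ell_S(\theta_0)\le CQ$, and $E_0$ does not occur.

The minimum over $(w,u)$ is attained. Indeed, the sublevel sets of $\Psi$ are compact, $\Theta$ is compact in case (a), and the constraint determines $u$ continuously from $w$ in case (b). Let $(w,\hat u)$ be a minimizer. Then $\sum_kw_k=K$ and $\Psi(w)\le CQ$, so
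$$
\sum_{w_k\le2}(w_k-1)^2+\sum_{w_k>2}w_k\le CQ.\tag{A.8}
$$

*Step 2: the nonlinear remainder.* In case (a), Lemma 2 shows that $\hat\theta_S$ is interior and $\|\hat u\|\le4\sqrt J$. In both cases the constraint gives
$$
K(\hat u,0)=\sum_kw_kY_k+O(K\eta\|\hat u\|).\tag{A.9}
$$
By (A.8) and the Cauchy–Schwarz inequality,
$$
\Big\|\sum_kw_kY_k\Big\|\le\|S\|+C\sqrt{QK}+CQ\sqrt J\le C\|S\|(1+J/\sqrt K).
$$
Hence $K\eta\|\hat u\|=o(\|S\|)$. In particular, $\eta\|\hat u\|=o(1)$.

*Step 3: the multiplier.* The Lagrange multiplier rule gives $(\lambda_0,\lambda)\ne0$ with
$$
\lambda_0(1-1/w_k)+\lambda^TY_k(\hat u)=0\ \text{ for all }k,\qquad\lambda^T\sum_kw_k\,\partial Y_k(\hat u)=0.
$$
Write $\lambda=(\lambda_Z,\mu)$. The second equation gives $\|\lambda_Z\|\le\eta\|\lambda\|$. Therefore
$$
\xi_k:=\lambda^TY_k(\hat u)=\lambda^TY_k+O(\eta\|\hat u\|\|\lambda\|)=\lambda^TY_k+o(\|\lambda\|).\tag{A.10}
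$$
By (A.2), $\sum_{\mathcal I}\xi_k^2\ge K\|\lambda\|^2/2$. This excludes $\lambda_0=0$. We normalize $\lambda_0=1$, so that $w_k=1/(1+\xi_k)$.

For $k\in\mathcal I$ we have $|\xi_k|\le2L\|\lambda\|$, and so
$$
\min\{|w_k-1|,1\}\ge\frac{|\xi_k|}{1+2L\|\lambda\|}.
$$
Squaring, summing and using (A.8) gives $\|\lambda\|/(1+2L\|\lambda\|)\le C\|S\|/K$. Since $L\|S\|/K\to0$, it follows that $\|\lambda\|\le C\|S\|/K$.

*Step 4: the expansion.* Let $B=\{k:w_k>L\}$ and $d_k=w_k-1$. Then (A.7) follows from Step 3 and (A.8).

On $\mathcal I$ we have $\xi_k=o(1)$ and $w_k-1=-(1+o(1))\xi_k$. So $B\cap\mathcal I=\emptyset$, and (A.2) and (A.10) give
$$
\sum_{k\in\mathcal I}(w_k-1)Y_k=-K\lambda+o(\|S\|)=-K(0,\mu)+o(\|S\|).
$$
By (A.8), $\sum_{k\notin B}(w_k-1)^2\le CLQ$. With the second bound in (A.2), this gives
$$
\Big\|\sum_{k\notin\mathcal I\cup B}(w_k-1)Y_k\Big\|\le(CLQ)^{1/2}(K/L^2)^{1/2}=o(\|S\|).
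$$
Substituting both estimates into (A.9) proves (A.5).

Finally, $|\lambda_Z^TZ_k|\le C\eta J/\sqrt K=o(1)$, so $\xi_k=\mu^TH_k+o(1)$ for every $k$. We always have $\xi_k>-1$, and $\xi_k<-1+1/L$ on $B$. This proves (A.6). ∎

**Proof of Theorem 1.** Let $J=I_K(t)$. Clearly $\min\{t^2/2,\sqrt K\}\le J\le t^2/2$. We also have $J^3\le Ct^2K$. This follows from $J\le t^2/2$ if $t^2\le\sqrt K$, and otherwise from taking $v=(t^2/\sqrt K)^{2/3}$ in (2). Since $t=o(K)$, we get $J=o(K)$. So (A.1) holds and Lemma 3 applies.

*Upper bound.* We claim that
$$
U\ge(1-o(1))J\quad\text{on }\mathcal R\cap\{T>t\}.\tag{A.11}
$$
The upper bound then follows from (A.4) and Lemma 1(i).

If $B$ is empty, (A.5) gives $\|S\|\ge(1-o(1))t\sqrt K$, which proves (A.11).

Otherwise put $d=\sum_Bd_k$, $v=1+d^2/K$ and $l=\|\mu\|$. By (A.6), $l>0$. Choose $j\in B$ with $\|Z_j\|$ largest. The first component of (A.5) and the Cauchy–Schwarz inequality give
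$$
(1-o(1))\,t\le\frac{\|S_Z\|+d\|Z_j\|}{\sqrt K}\le\sqrt v\,\Big(\frac{\|S_Z\|^2}K+\|Z_j\|^2\Big)^{1/2}.
$$
Next take the inner product of the second component of (A.5) with $\mu/l$. Together with (A.6), this gives
$$
\|S_H\|+o(\|S\|)\ge(1-o(1))(Kl+d/l),\qquad\|H_j\|\ge(1-o(1))/l.
$$
By the inequality between arithmetic and geometric means,
$$
\frac{(Kl+d/l)^2}K+\frac1{l^2}=Kl^2+2d+\frac v{l^2}\ \ge\ 2d+2\sqrt{Kv}=2\sqrt K\,h(v),\tag{A.12}
$$
with equality when $l=(v/K)^{1/4}$. Adding the two components, we obtain
$$
2U\ge\frac{\|S\|^2}K+\|Y_j\|^2\ge(1-o(1))\Big\{\frac{t^2}v+2\sqrt K\,h(v)\Big\}-o(J).
$$
By (2), this proves (A.11).

*Lower bound.* Fix $\rho\in(1,1.1)$ and unit vectors $e\in\mathbb R^p$ and $f\in\mathbb R^s$. We shall choose $y,z$ with $\|y\|^2+\|z\|^2\le2\rho^2J$. The event in Lemma 1(iii) then lies in $\{U\le2J\}$ for large $n$. By (A.4), its intersection $\mathcal D$ with $\mathcal R$ has probability at least $e^{-\rho^2J-o(J)}$. It suffices to show that $T>t$ on $\mathcal D$, and then to let $\rho\downarrow1$. We may treat the following two cases along separate subsequences.

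Suppose first that $J=t^2/2$. Take $y=0$ and $z=(\rho te,0)$. On $\mathcal D$ every index lies in $\mathcal I$, so $B$ is empty. Then (A.5) gives $T=(\rho+o(1))t$.

Suppose next that $J<t^2/2$. The infimum in (2) is then attained at some $v>1$. Its first-order condition is
$$
\frac{t^2}{2v}=\frac{\sqrt K\,h(v)}2\sqrt{\frac v{v-1}}.
$$
The inequality $J<t^2/2$ says that $(v-1)t^2/(2v)>\sqrt K\,h(v)$. Together these give $v(v-1)>4$, so $v>2$. Put $d=\sqrt{K(v-1)}$ and $l=(v/K)^{1/4}$. It follows that
$$
J\asymp d\asymp\sqrt{Kv}=Kl^2,\qquad l\to0.
$$
Choose
$$
y=\Big(\frac{\rho td}{v\sqrt K}\,e,\ -\frac fl\Big),\qquad z=\Big(\frac{\rho t}v\,e,\ \frac{Kl+d/l}{\sqrt K}\,f\Big).
$$
By the equality case of (A.12),
$$
\|y\|^2+\|z\|^2=\rho^2t^2/v+2\sqrt K\,h(v)\le2\rho^2J.
$$

On $\mathcal D$ we have $B\subset\{1\}$ and $H_1=-(f+o(1))/l$. Put $b=d_1$ if $1\in B$, and $b=0$ otherwise. By (A.7), $b=O(Kl^2)$. The second component of (A.5) gives
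$$
\mu=\Big(l+\frac{d-b}{Kl}\Big)f+o(l),\qquad\text{so}\qquad\mu^TH_1=-1-\frac{d-b}{Kl^2}+o(1).
$$
The inequality in (A.6) now forces $b\ge(1-o(1))d$. Since $b/\sqrt K=o(\sqrt J)$, the first component of (A.5) gives
$$
T\ge\sqrt K\,e^T\hat u=\frac{\rho t}v\Big(1+\frac{bd}K\Big)+o(\sqrt J)\ge(\rho-o(1))\,t.
$$
This proves the lower bound. Neither bound uses the value of $\hat\theta_S$ on $E_0$, because $\mathcal R\cap E_0=\emptyset$. ∎

**Proof of Corollary 1.** Put $t_x^2=2xA(x/\sqrt K)$. By (2), $I_K(t)\le x$ if and only if $t\le t_x$. The function $I_K$ is concave in $t^2$, hence continuous, so $I_K(t_x)=x$.

We have $t_x^2\asymp x+x^3/K$. The hypotheses therefore give $\log K=o(t_x^2)$, $t_x=o(K)$ and $t_x^2=o(m)$. The same holds with $(1\pm\varepsilon)x$ in place of $x$, for fixed $\varepsilon\in(0,1)$. Theorem 1 yields
$$
t_{(1-\varepsilon)x}\le q_\delta\le t_{(1+\varepsilon)x}
$$
for large $n$.

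The function $A$ is continuous, constant near zero and asymptotic to $\gamma^2/27$. So $t_{(1\pm\varepsilon)x}/t_x\to1$ as $\varepsilon\to0$, uniformly in $x$ and $K$. This proves the first claim. The second follows because $A$ is nondecreasing and equals one exactly on $(0,\gamma_*]$. ∎

**Proof of Proposition 1.** Take $J=t^2/2$, which satisfies (A.1), and work on $\mathcal R$. Write $\bar Y(u)=K^{-1}\sum_kY_k(u)$.

Consider a minimizer of a positive definite quadratic form in $\bar g(\theta)$ whose condition number is bounded by a constant depending only on $\Omega$. It satisfies $\|\bar g(\theta)\|\le C\|\bar g(\theta_0)\|\le C\varepsilon_0$. By Lemma 2(i), it lies in $\mathcal N_0$ if $\varepsilon_0$ is small. There we have
$$
\|u\|/2-\|S\|/K\le\|\bar Y(u)\|\le C\|S\|/K,
$$
so $\|u\|\le C\|S\|/K=o(1)$.

This applies first to $\tilde\theta$. With (A.2), it gives $\Gamma\hat\Omega\Gamma^T=I_r+o(1)$. It therefore applies also to $\hat\theta_G$, whose coordinate we call $u_G$.

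For $\|u\|\le C\|S\|/K$, the second-step criterion multiplied by $m$ equals
$$
\|S_Z/K-u\|^2+\|S_H/K\|^2+o(\|S\|^2/K^2).
$$
Comparison with $u=S_Z/K$ gives $Ku_G=S_Z+o(\|S\|)$. Thus $\sqrt K\|u_G\|>t$ implies $U\ge(1-o(1))J$ on $\mathcal R$. Lemma 1(i) and (A.4) complete the proof. ∎

**Proof of Theorem 2.** We first prove (6). Take $t=K^{1/8}$ and $J=t^2/2$. Since $m\ge K$, Lemma 3 applies. On $\mathcal R$ we have $|\mu^TH_k|\le CJ/\sqrt K\to0$, so $B$ is empty by (A.6). Hence
$$
\sqrt n(\hat\theta_S-\theta_0)=\Sigma^{1/2}S_Z/\sqrt K+o(\|S\|/\sqrt K).
$$
The vector $S/\sqrt K$ has identity covariance and bounded fourth moment, and $\mathbb P(\mathcal R^c)\le e^{-J}$ for large $n$. So $\mathcal R$ contributes $\operatorname{tr}(\Sigma)+o(1)$ to (6).

On $\mathcal G\cap E_0^c$, Lemma 2 gives $T\le2\sqrt K\max_k\|Y_k\|$. This bound has fourth moment $O(K^3)$. By the Cauchy–Schwarz inequality, the part of that event outside $\mathcal R$ contributes $O(K^{3/2}e^{-J/2})=o(1)$. Since $\Theta$ is compact, $\mathcal G^c\cap E_0^c$ contributes $O(nKe^{-cm})=o(1)$. This proves (6).

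For (5) we use two published results.

* **Gaussian coupling** (Zaitsev, 1987, combined with Strassen's theorem). Let $H$ be the normalized sum of $m$ i.i.d. centred vectors with identity covariance and a finite exponential moment. Then $H$ can be coupled with a standard normal vector $N$ so that $\mathbb P(\|H-N\|>a)\le Ce^{-ca\sqrt m}$ for all $a>0$.
* **Wendel's formula** (Wendel, 1962). The convex hull of $K$ independent standard normal vectors in $\mathbb R^s$ misses the origin with probability $\pi_{K,s}$.

Couple the $H_k$ with independent standard normal vectors $N_k$, and put $\zeta=m^{-1/4}\le n^{-1/8}$. By the coupling, Bernstein's inequality and Lemma 2, the following holds outside an event of probability $O(n^{-2})$. The event $\mathcal G$ occurs, and for all $k$,
$$
\|H_k-N_k\|\le\zeta,\qquad\|Y_k\|\le\log n,\qquad\sup_{\|u\|\le2\log n}\|R_k(u)\|\le\frac{C\log^2n}{\sqrt m}\le\zeta.
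$$
Let $D=\max_{\|f\|=1}\min_kf^TN_k$. It is positive exactly when the convex hull of the $N_k$ misses the origin. Its absolute value is the distance from the origin to the boundary of that hull.

Suppose that $D>2\zeta$. Then every convex combination of the $H_k$ has norm greater than $\zeta$. A feasible $u$ would satisfy $\|u\|\le2\log n$ by Lemma 2, and would give such a combination of norm at most $\zeta$. So $E_0$ occurs.

Suppose that $D<-2\zeta$. Then the closed ball of radius $\zeta$ about the origin lies in the interior of the convex hull of the $H_k$. For $\|a\|\le\zeta$, let $p(a)$ be the probability vector that maximizes $\sum_k\log p_k$ subject to $\sum_kp_kH_k=a$. It is strictly positive and continuous in $a$. The map
$$
(u,a)\longmapsto\Big(\sum_kp_k(a)\{Z_k+R_k^Z(u)\},\ -\sum_kp_k(a)R_k^H(u)\Big),\qquad R_k=(R_k^Z,R_k^H),
$$
sends $\{\|u\|\le2\log n,\ \|a\|\le\zeta\}$ continuously into itself. By Brouwer's theorem it has a fixed point, and there $\sum_kp_k(a)Y_k(u)=0$. So $E_0$ does not occur.

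By Wendel's formula, we conclude that
$$
|\mathbb P(E_0)-\pi_{K,s}|\le\mathbb P(|D|\le2\zeta)+O(n^{-2}).
$$

If $|D|\le2\zeta$, then almost surely some $s$ of the $N_k$ span a hyperplane within $2\zeta$ of the origin, and all the other points lie on one side of it. The normal to the hyperplane through $s$ given points depends only on their differences, which are independent of their mean. Its distance from the origin is therefore distributed as $|N(0,1/s)|$. Given that this distance is at most $2\zeta$, each remaining point lies on a prescribed side with probability at most $1/2+\zeta$. Thus
$$
\mathbb P(|D|\le2\zeta)\le CK^s\zeta\,(1/2+\zeta)^{K-s}.
$$
If $K\le3\log_2n$, this is $o(2^{-K})=o(\pi_{K,s})$. If $K>3\log_2n$, it is $o(1/n)$. This proves (5). ∎

**Proof of Corollary 2.** By (5), the event $E_0$ contributes
$$
(1+o(1))\,n\pi_{K,s}\|\theta_*-\theta_0\|^2+o(1)
$$
to $n\,\mathbb E\|\hat\theta_S-\theta_0\|^2$. This diverges along any subsequence on which $K$ is bounded. Along subsequences with $K\to\infty$, (6) applies. Hence the bound holds if and only if $n\pi_{K,s}\to0$.

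Since $\pi_{K,s}\asymp K^{s-1}2^{-K}$, this means $K-(s-1)\log_2K-\log_2n\to\infty$. That is equivalent to the stated condition. ∎
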